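# Optimistic Rates against the Best Tuple of Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

A tuple of $r$ hypotheses is correct on an example if one of its members is. We determine when a learner that outputs $\ell\ge r$ labels per point can compete with the best such tuple from a class. For $\ell=r$, Li, Han, Jiang and Gao conjectured that the $r$-Natarajan dimension governs the fluctuation term of the rate. The conjecture is false: a class can be unlearnable although both of its list dimensions equal one.

We introduce the *pooled Natarajan dimension* $d_{\rm N}^{r,\ell}$ and prove that a class is learnable exactly when $d_{\rm N}^{r,\ell}$ and the list DS dimension $d_{\rm DS}^{\ell}$ are finite. Their sum determines the realizable sample complexity of every class up to a factor polynomial in $\ell$. For $\ell=r\ge2$ and oracle risk at most $\lambda$, every nontrivial class has sample complexity
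$$\Theta_r\!\left(\frac{d_{\rm DS}^{r}}{\varepsilon}+\frac{(\lambda+\varepsilon)\bigl(d_{\rm N}^{r,r}+\log(1/\delta)\bigr)}{\varepsilon^2}\right),$$
with no logarithmic loss and no dependence on the alphabet. In terms of the ordinary dimensions, the worst-case agnostic sample complexity is $\Theta\bigl(rd_{\rm DS}/\varepsilon+(rd_{\rm N}\log(2r)+\log(1/\delta))/\varepsilon^2\bigr)$, with universal constants.

## 1 Introduction

Suppose the data come from $r$ populations, each labeled by its own hypothesis from a class $\mathcal H$, and no example says which population produced it. A single guess cannot be accurate, but $r$ guesses can. The natural benchmark is the smallest probability $L_r^\star$ that an $r$-tuple of hypotheses misses the label.

Li, Han, Jiang and Gao [LHJG26] studied this benchmark for learners with $r$ labels per point. Their rates are *optimistic*: they improve as the oracle risk decreases. For $L^\star_r\le\lambda$ they proved, omitting confidence terms, an upper bound for all classes and a lower bound for particular classes and $\lambda=O(1/r)$:
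$$\widetilde O\!\left(\frac{r\,d_{\rm DS}}{\varepsilon}+\frac{\lambda\,r\,d_{\rm N}}{\varepsilon^2}\right),\qquad \Omega\!\left(\frac{d^r_{\rm DS}}{\varepsilon}+\frac{\lambda\,d^r_{\rm N}}{\varepsilon^2}\right).\tag{1.1}$$
The first uses the ordinary Daniely–Shalev-Shwartz (DS) and Natarajan dimensions. The second uses their list versions, which can be smaller by an unbounded factor. So (1.1) does not decide which classes are learnable. Remark 5.5 of [LHJG26] conjectures that $d_{\rm N}^r$ is the right parameter for the fluctuation ($1/\varepsilon^2$) term, up to factors polynomial in $r$. It also asks for an upper bound with $d^r_{\rm DS}$ in the coverage ($1/\varepsilon$) term.

**Why the list dimensions fail.** Let $r\ge2$. Let $\mathcal H_0$ consist of all functions $\mathcal X\to\{1,2\}$ and the constants $3,\dots,r+1$. Then $d_{\rm N}^r=d_{\rm DS}^r=1$. Draw the label at $x$ uniformly from $\{h(x),3,\dots,r+1\}$, where $h$ is an unknown binary function. Some $r$-tuple has zero risk. At an unseen point, however, the learner must either drop a constant or guess $h(x)$. The sample complexity therefore grows linearly with $|\mathcal X|$. The members of a tuple compete for space in the list, and the list dimensions do not measure this.

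**The result.** The pooled Natarajan dimension $d_{\rm N}^{r,\ell}$ is the largest number of points on which $r$ product patterns of $\mathcal H$ together offer more than $\ell$ labels. We prove three things.

1. For all $r\le\ell$, a class is learnable if and only if $d_{\rm N}^{r,\ell}$ and $d_{\rm DS}^{\ell}$ are finite (Corollary 4.2).
2. For $\ell=r$, these two numbers determine the sample complexity of each class at each risk level, up to factors depending only on $r$ (Theorems 3.1 and 4.1). Thus $d_{\rm DS}^r$ is the right coverage parameter, while $d_{\rm N}^r$ must be replaced.
3. In the worst case, passing from one hypothesis to $r$ multiplies the DS term of the agnostic sample complexity by $r$ and the Natarajan term by $r\log(2r)$ (Theorem 5.1).

| Setting | Sample complexity | Tight for | Up to a factor |
|---|---|---|---|
| $\ell\ge r\ge2$, realizable | $(d^\ell_{\rm DS}+d_{\rm N}^{r,\ell})/\varepsilon$ | every class | $\ell^{O(1)}$ |
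| $\ell=r\ge2$, risk $\le\lambda$ | $d^r_{\rm DS}/\varepsilon+(\lambda+\varepsilon)d_{\rm N}^{r,r}/\varepsilon^2$ | every class | $2^{O(r)}$ |
| $\ell=r$, agnostic | $rd_{\rm DS}/\varepsilon+rd_{\rm N}\log(2r)/\varepsilon^2$ | worst class | $O(1)$ |

*Table 1. The bounds of this paper, without confidence terms.*

**What is inherited.** The idea of learning a menu of plausible labels, and then paying only a Natarajan-type dimension inside it, is due to Cohen et al. [CEH+26]. It was localized at the oracle risk in [LHJG26]. We also use Pabbaraju's density theorem [Pab26], suffix averaging [ACSZ23], enumeration of subsamples [HKLM22], and chaining as a learning rule [CL99]. Counting shattered configurations goes back to Pajor [Paj85], and its use as a potential follows [AHHM21].

**What the paper adds.** The central step shows that a large obstruction formed by *tuples* forces a large obstruction in $\mathcal H$ itself, with only polynomial loss (Lemmas 3.3 and 3.4). A reduction converts these realizable statements into optimistic rates without logarithms. The sharp dependence on $r$ uses a separate potential argument and a random code.

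**Further related work.** Charikar and Pabbaraju [CP23] characterized list learning against one hypothesis, the case $r=1$. Its agnostic sample complexity is known up to logarithms [Pab26]. Hanneke, Moran and Waknine [HMW24] study list-valued classes through dimensions of the list-valued class, whereas our criterion concerns $\mathcal H$. Tuple losses appear in mixed linear regression [PMSG22]. The dual model, with several correct labels and one guess, is treated in [HMP+26]. Logarithm-free agnostic rates are known for binary classes [MQZ26] and for partial binary classes [Zou26]; the latter proof also uses chaining.

**Scope.** The learners are randomized and need not be efficient. For $\ell>r$, our class-by-class bounds match in the realizable case only. The factor $2^{O(r)}$ in Table 1 becomes polynomial if $\mathcal H$ contains $r+1$ constant functions.

**Organization.** Section 2 gives the definitions and the plan. Sections 3 and 4 state the upper and lower bounds. Section 5 treats the dependence on $r$, and Section 6 discusses what remains open. The appendices contain the deferred proofs.

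## 2 Setting and proof architecture

**Notation.** Logarithms are natural. The symbols $C$ and $c_0$ denote large and small positive universal constants that may change between occurrences. The sets $\mathcal X$ and $\mathcal Y$ are countable, so no measurability questions arise. Put $\mathcal Z=\mathcal X\times\mathcal Y$.

### 2.1 Tuples and the two dimensions

A *rule* is a set $f\subseteq\mathcal Z$. Its list at $x$ is $f(x)=\{y:(x,y)\in f\}$, and its *width* is $\sup_x|f(x)|$. Under a distribution $P$ on $\mathcal Z$, its risk is $L(f)=1-P(f)$.

Fix $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and $1\le r\le\ell$. Let $\mathcal C_r$ be the family of rules $x\mapsto\{h^1(x),\dots,h^r(x)\}$ with $h^j\in\mathcal H$, and put $L_r^\star=\inf_{c\in\mathcal C_r}L(c)$.

The sample complexity $n_{r,\ell}(\varepsilon,\delta,\lambda)$ is the least $n$ for which some learner has the following guarantee. For every $P$ with $L_r^\star\le\lambda$, given $n$ iid examples, it outputs a rule of width at most $\ell$ whose risk is at most $L_r^\star+\varepsilon$ with probability at least $1-\delta$. The realizable case is $\lambda=0$ and the agnostic case is $\lambda=1$.

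We assume that $\mathcal H$ takes more than $\ell$ values at some point. Otherwise one fixed rule contains every tuple.

**Definition 2.1** ([CP23]). An *$\ell$-pseudo-cube* is a finite nonempty $W\subseteq\mathcal Y^m$ in which every vector has, for each coordinate $i$, at least $\ell$ neighbors that differ from it only at $i$. The dimension $d^\ell_{\rm DS}$ is the supremum of the sizes of sets on which the trace of $\mathcal H$ contains an $\ell$-pseudo-cube.

By induction on $m$, such a $W$ has at least $(\ell+1)^m$ elements. If $y$ is uniform on $W$, then given all other coordinates, $y_i$ is uniform on at least $\ell+1$ values.

**Definition 2.2** (Pooled Natarajan dimension). A *box of $\mathcal H$* on a finite set $U\subseteq\mathcal X$ is a family of possibly empty sets $A(x)\subseteq\mathcal Y$, $x\in U$, such that every choice of one label from each nonempty $A(x)$ agrees with some $h\in\mathcal H$. The set $U$ is *$(r,\ell)$-shattered* if there are boxes $A_1,\dots,A_r$ of $\mathcal H$ on $U$ with
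$$|A_1(x)\cup\dots\cup A_r(x)|\ge\ell+1\qquad\text{for all }x\in U.$$
The supremum of the sizes of such sets is $d_{\rm N}^{r,\ell}$.

By shrinking the boxes, we may assume that the sets $A_j(x)$ are disjoint and have total size $\ell+1$. The case $r=1$ is the $\ell$-Natarajan dimension $d^\ell_{\rm N}$. Write $d_{\rm N}=d_{\rm N}^1$ and $d_{\rm DS}=d_{\rm DS}^1$. At every shattered point some box offers two labels, so
$$d_{\rm N}^{\ell}\le d_{\rm N}^{r,\ell}\le r\,d_{\rm N}.\tag{2.1}$$
The new dimension thus lies between the two fluctuation parameters of (1.1). For $\mathcal H_0$ we have $d_{\rm N}^{r,r}=|\mathcal X|$.

### 2.2 Menus and leave-one-out cost

A *menu* is a rule $\mu$ of finite width. For a family $\mathcal C$ of rules, write $\mathcal C\cap\mu=\{c\cap\mu:c\in\mathcal C\}$. A sequence of examples is *covered* by $\mathcal C$ if one member of $\mathcal C$ contains all of them.

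We write $\operatorname{loo}_\ell(\mathcal C,m)\le v$ if some randomized learner $A$, symmetric in its examples and always of width at most $\ell$, satisfies
$$\sum_{i=1}^k\Pr\bigl(z_i\notin A((z_j)_{j\ne i})\bigr)\le v\tag{2.2}$$
on every covered sequence of length $k\le m$. We omit $m$ when the bound holds for all $m$.

### 2.3 Four stages

Fix a comparator $c$ of risk at most $\Lambda$. The learner works at all accuracies $\varepsilon_j=2^{-j}\Lambda$ down to $\varepsilon$.

1. **Covers.** For each $j$, build a finite family in which some rule contains all but $\varepsilon_j$ of the mass of $c$. Long lists are allowed here, and $d^\ell_{\rm DS}$ pays for this stage.
2. **Menus.** Merge each family into one menu. Its width depends on $j$, $r$ and $\ell$, but not on the sample size.
3. **Tree.** Inside the menus, build a tree of rules of width $\ell$, each refining its parent. Here list space is scarce, and $d_{\rm N}^{r,\ell}$ pays.
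4. **Selection.** Choose a node by penalized empirical risk.

Level $j$ of the tree has log-cardinality polynomial in $j$, while the relevant variance decays like $2^{-j}$. The errors are therefore summable over levels, and no logarithm is lost.

## 3 The upper bound and its modules

**Theorem 3.1** (Upper bound). *For all $1\le r\le\ell$, $\varepsilon,\delta\in(0,1)$ and $\lambda\in[0,1]$,*
$$n_{r,\ell}(\varepsilon,\delta,\lambda)\le C\left(\frac{r\,d^\ell_{\rm DS}}{\varepsilon}+\frac{(\lambda+\varepsilon)\bigl(\ell^5d_{\rm N}^{r,\ell}+\log(1/\delta)\bigr)}{\varepsilon^2}\right).$$

### 3.1 The statistical module

The four stages apply to any family of rules.

**Theorem 3.2** (Reduction). *Let $\Delta,V\ge1$ and $0<\varepsilon\le\Lambda\le2$, and let $s,\ell$ be positive integers. Suppose that $\operatorname{loo}_s(\mathcal C)\le\Delta$. Suppose also that for all $K\ge1$, all menus $\mu$ of width at most $Ks$, and all $m$,*
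$$\operatorname{loo}_\ell(\mathcal C\cap\mu,m)\le V\bigl(\log^2(eK)+\log(e+m\Lambda/V)\bigr).\tag{3.1}$$
*Then a learner using at most $C(\Delta/\varepsilon+V\Lambda/\varepsilon^2)$ examples outputs a rule $\hat f$ of width at most $\ell$ with the following property. For every $P$ and every fixed $c\in\mathcal C$ with $L(c)\le\Lambda$, we have $L(\hat f)\le L(c)+\varepsilon$ with probability at least $1-e^{-V}$.*

The right side of (3.1) increases with $V$, so $V$ may be enlarged to gain confidence.

### 3.2 The combinatorial modules

**Lemma 3.3** (Long lists). *For $s=25r^2\ell$, we have $\operatorname{loo}_s(\mathcal C_r)\le27\,r\,d^\ell_{\rm DS}$.*

**Lemma 3.4** (Short lists inside a menu). *For every menu $\mu$ of width at most $p$, where $p\ge1$,*
$$\operatorname{loo}_\ell(\mathcal C_r\cap\mu)\le C\,r\ell^3\log^2(2\ell p)\,d_{\rm N}^{r,\ell}.$$

Both proofs color each example by a member of the tuple that labels it correctly. For Lemma 3.3, the lists are long enough to pay for guessing the entire coloring. For Lemma 3.4, we show that a large pseudo-cube yields a product pattern in which the color at each coordinate depends only on the label there. The color classes are then boxes of $\mathcal H$. This step is close in spirit to the independence lemmas of Kerr and Li [KL07].

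### 3.3 Assembly

*Proof of Theorem 3.1.* Assume both dimensions are finite. Choose $c\in\mathcal C_r$ with $L(c)\le L_r^\star+\varepsilon/2$. Apply Theorem 3.2 at accuracy $\varepsilon/2$, with
$$\Lambda=\lambda+\varepsilon,\qquad s=25r^2\ell,\qquad\Delta=27rd^\ell_{\rm DS},\qquad V=C\ell^5d_{\rm N}^{r,\ell}+\log(1/\delta).$$
Lemma 3.3 gives the first hypothesis. Lemma 3.4 gives (3.1), because $r\ell^3\log^2(2\ell Ks)\le C\ell^5\log^2(eK)$. ∎

Validation removes the need to know the parameters.

**Corollary 3.5.** *Put $V=\ell^5d_{\rm N}^{r,\ell}$. One learner, which knows neither $L_r^\star$ nor $\delta$, satisfies for all $P$, $n$ and $\delta$, with probability at least $1-\delta$,*
$$L(\hat f)\le L_r^\star+C\left(\sqrt{\frac{L_r^\star(V+\log(1/\delta))}{n}}+\frac{rd^\ell_{\rm DS}+V+\log(1/\delta)}{n}\right).$$

At $r=\ell=1$, this is Theorem 3.1 of [LHJG26] without its logarithmic factors.

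## 4 Matching lower bounds

The following bounds hold for each class satisfying the standing assumption.

**Theorem 4.1** (Lower bounds). *Let $2\le r\le\ell$ and $\varepsilon,\delta\le c_0/\ell^2$.*

*(a) In the realizable case,*
$$n_{r,\ell}(\varepsilon,\delta,0)\ge\frac{c_0}{\ell}\cdot\frac{d^\ell_{\rm DS}+d_{\rm N}^{r,\ell}+\log(1/\delta)}{\varepsilon}.$$

*(b) For $\ell=r$ and every $\lambda\in[0,1]$,*
$$n_{r,r}(\varepsilon,\delta,\lambda)\ge\frac{c_0}{r}\left(\frac{d^r_{\rm DS}}{\varepsilon}+\frac{(\lambda+\varepsilon)\bigl(4^{-r}d_{\rm N}^{r,r}+\log(1/\delta)\bigr)}{\varepsilon^2}\right).$$
*If some $r+1$ hypotheses take pairwise distinct values at every point, then $4^{-r}$ may be replaced by $r^{-3}$.*

**Corollary 4.2** (Characterization). *For $1\le r\le\ell$, the following are equivalent:*

1. *$n_{r,\ell}(\varepsilon,\delta,1)$ is finite for all $\varepsilon,\delta$;*
2. *$n_{r,\ell}(\varepsilon,\delta,0)$ is finite for all $\varepsilon,\delta$;*
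3. *$d^\ell_{\rm DS}$ and $d_{\rm N}^{r,\ell}$ are finite.*

*Proof.* For $r\ge2$, combine Theorems 3.1 and 4.1(a). The case $r=1$ is [CP23]. ∎

**Example 4.3.** Let $\mathcal A$ be a family of subsets of a finite alphabet, let $\mathcal X$ be infinite, and put $\mathcal H=\bigcup_{A\in\mathcal A}A^{\mathcal X}$. The least $\ell\ge r$ that permits learning is
$$\max\Bigl\{r,\ \max_{A_1,\dots,A_r\in\mathcal A}|A_1\cup\dots\cup A_r|\Bigr\}.$$
Indeed, a large shattered set has $|\mathcal Y|$ points on which the sides of each box are constant, and each such side lies in a member of $\mathcal A$. Conversely, every member of $\mathcal A$ gives a box. At this $\ell$ the class is covered by finitely many rules of width at most $\ell$, so $d^\ell_{\rm DS}$ is finite.

**The testing construction.** One lemma gives the fluctuation terms here and in Section 5. It adapts the noisy-pair constructions of [DL95, LHJG26] by adding labels that occupy part of the list.

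**Lemma 4.4.** *Let $1\le b\le r$ and $q\in\{2b,4b\}$. At each of $M\ge1$ points, choose $r-b$ fixed labels and $q$ further test labels, and match the test labels in pairs. Let $z_0$ be either a fixed example or an example at another point. A sign pattern $\sigma$ marks one example of each pair positive and the other negative.*

*Suppose that for every $\sigma$, some $c_\sigma\in\mathcal C_r$ contains $z_0$, all fixed examples, and $b$ positive test examples at each of the $M$ points. Then for $\varepsilon\le b/(8r)$ and $\delta\le1/8$,*
$$n_{r,r}(\varepsilon,\delta,\lambda)\ge c_0\,\frac{(\min\{\lambda,b/r\}+\varepsilon)\,(bM+\log(1/\delta))}{\varepsilon^2}.$$

## 5 Extension: the sharp dependence on the tuple size

We return to the parameters of the upper bound in (1.1). Fix $3\le d_{\rm N}\le d_{\rm DS}$. Let $n_r^\star(\varepsilon,\delta,\lambda)$ be the supremum of $n_{r,r}(\varepsilon,\delta,\lambda)$ over classes whose two ordinary dimensions are at most these numbers. Put
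$$\Phi(\kappa)=\frac{r\,d_{\rm DS}}{\varepsilon}+\frac{(\lambda+\varepsilon)\bigl(\kappa\,r\,d_{\rm N}+\log(1/\delta)\bigr)}{\varepsilon^2}.$$

**Theorem 5.1.** *For all $r\ge1$, $\varepsilon,\delta\le1/10$ and $\lambda\in[0,1]$,*
$$c_0\,\Phi\bigl(\log(2r)\bigr)\le n_r^\star(\varepsilon,\delta,\lambda)\le C\,\Phi\!\left(\log\frac{4r}{\lambda+\varepsilon}\right).$$
*The bounds match whenever $\lambda+\varepsilon\ge(2r)^{-O(1)}$. In particular,*
$$n^\star_r(\varepsilon,\delta,1)=\Theta\!\left(\frac{r\,d_{\rm DS}}{\varepsilon}+\frac{r\,d_{\rm N}\log(2r)+\log(1/\delta)}{\varepsilon^2}\right).$$

So the logarithms in the upper bound of (1.1) cannot all be removed. The lower bound is a list analogue of the Eisenstat–Angluin bound for unions of concepts [EA07]. The upper bound replaces Lemma 3.4 by the following estimate.

**Lemma 5.2.** *For every menu $\mu$ of width at most $p$, where $p\ge1$,*
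$$\operatorname{loo}_r(\mathcal C_r\cap\mu,m)\le r\,d_{\rm N}\log\bigl(ep^2(1+m/d_{\rm N})\bigr).$$

## 6 Discussion

**The roles of the dimensions.** Finding the labels used by a tuple costs, up to a constant, $r$ times as much as finding those of one hypothesis. The members interact only when these labels must fit into a short list. This is why the coverage term keeps its single-hypothesis dimension, while the fluctuation term needs a new dimension and carries the factor $\log r$.

**Limitations and open questions.**

1. For general classes, the fluctuation terms of Theorems 3.1 and 4.1(b) differ by $2^{O(r)}$. Does a finer dimension give a polynomial gap?
2. Can $\log(4r/(\lambda+\varepsilon))$ in Theorem 5.1 be replaced by $\log(2r)$ at all risk levels? Theorem 3.1 and (2.1) remove the dependence on $\lambda+\varepsilon$, but at a cost polynomial in $r$.
3. Which classes can compete with their best tuples efficiently?

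## A Proofs for the upper bound

### A.1 The imported result

**Lemma A.1** ([Pab26, Theorem 1], with the orientation bound of [HMMS26] and its extension to infinite label sets in [Pab26]). *Let $W\subseteq\mathcal Y^m$ have $\ell$-DS dimension at most $v$. There are lists $B_i(y_{-i})$ of size at most $\ell$ such that every $y\in W$ has $y_i\notin B_i(y_{-i})$ for at most $v$ indices $i$.*

We use it in the following form.

$(\ast)$ *Suppose that on every sequence of points, repetitions allowed, each $\ell$-pseudo-cube of labelings covered by $\mathcal C$ has at most $v$ coordinates. Then $\operatorname{loo}_\ell(\mathcal C)\le v$.*

To obtain the learner, put the training points and the test point in a uniformly random order, and apply Lemma A.1 to the covered labelings of that sequence.

### A.2 Proof of Lemma 3.3

Put $d=d^\ell_{\rm DS}$. A pseudo-cube covered by $\mathcal C_1$ has no repeated point, so $(\ast)$ gives $\operatorname{loo}_\ell(\mathcal C_1)\le d$. Let $A$ be the corresponding learner.

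Let $W$ be an $s$-pseudo-cube of labelings of $x_1,\dots,x_m$ covered by $\mathcal C_r$. For each $y\in W$, choose a covering tuple and a *coloring* $a\in[r]^m$ with $h^{a_i}(x_i)=y_i$. Some coloring is shared by a set $W'$ with $|W'|\ge r^{-m}|W|$. Fix that coloring.

Visit the coordinates in random order. Predict each by running $A$ on the earlier coordinates of the same color. For $y\in W'$, the $t$-th coordinate of a color is missed with probability at most $\min\{1,d/t\}\le2d/(d+t)$. Summing and using concavity, the expected number of misses is at most
$$k=2rd\log\bigl(1+m/(rd)\bigr).$$
So we can fix the order and the randomness of $A$ such that at least half of $W'$ has at most $2k$ misses.

Run this fixed predictor on a uniform $y\in W$. Given the earlier coordinates, each prediction is correct with probability at most $\ell/(s+1)\le(5r)^{-2}$. If $2k\le m/2$, a union bound over the set of correct coordinates gives
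$$\tfrac12r^{-m}\le2^m(5r)^{-m},$$
which is false. Hence $z=m/(rd)$ satisfies $z<8\log(1+z)$, so $z<27$. Now apply $(\ast)$. ∎

### A.3 Proof of Lemma 3.4

Let $G$ be a set of vectors indexed by $x_1,\dots,x_m$, whose entries are pairs (label, color). A *configuration* consists of a set $I\subseteq[m]$ and, for each $i\in I$, a set $E_i$ of $\ell+1$ entries with distinct labels in $\mu(x_i)$. It is *shattered* if $G|_I\supseteq\prod_{i\in I}E_i$.

Let $\operatorname{str}(G)$ count the shattered configurations. The empty configuration counts exactly when $G\neq\emptyset$. Write $G_{i\to e}$ for the vectors with entry $e$ at $i$.

**Lemma A.2.** *If $e_1,\dots,e_t$ have distinct labels in $\mu(x_i)$, then $\sum_k\operatorname{str}(G_{i\to e_k})\le\ell\operatorname{str}(G)$.*

*Proof.* Suppose a configuration is shattered by exactly $u\ge1$ of the sets $G_{i\to e_k}$. It does not use $i$. The set $G$ shatters it, and also its extension by any $\ell+1$ of those $u$ entries. This gives $1+\binom u{\ell+1}\ge u/\ell$ configurations. Different starting configurations give disjoint collections. ∎

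Let $W$ be an $\ell$-pseudo-cube of labelings of $x_1,\dots,x_m$ covered by $\mathcal C_r\cap\mu$. Color each $y\in W$ as in Section A.2, and let $G$ be the set of colored vectors.

*Shattered configurations are small.* Consider one, on a set $I$. No point occurs $r+1$ times in $I$, since otherwise some tuple would take $r+1$ different values there. Keep one coordinate for each distinct point, and let $A_j(x_i)$ be the set of labels of color $j$ in $E_i$.

Any choice of labels from the nonempty sets $A_j(x_i)$ extends to an element of $\prod_iE_i$. The $j$-th member of the corresponding tuple realizes that choice. So each $A_j$ is a box of $\mathcal H$, and the kept points are $(r,\ell)$-shattered. Therefore $|I|\le d$, where $d=r\,d_{\rm N}^{r,\ell}$.

We may assume $m\ge d$. Then
$$\operatorname{str}(G)\le\bigl(e(rp)^{\ell+1}m/d\bigr)^d.$$

*Encoding.* Given a colored vector, scan its coordinates while maintaining a set $G'$ that contains it. Initially $G'=G$. At coordinate $i$, give each label $b\in\mu(x_i)$ the score $\max_j\operatorname{str}(G'_{i\to(b,j)})$. List the $\ell$ highest-scoring labels, breaking ties in a fixed way. If the true label is not listed, record $i$ and the true entry $e$, and replace $G'$ by $G'_{i\to e}$.

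Apply Lemma A.2 to the $\ell$ listed labels, with their maximizing colors, and to $e$. It shows that each record multiplies $\operatorname{str}(G')$ by at most $\ell/(\ell+1)$. Since $\operatorname{str}(G')\ge1$, the number of records is at most
$$k=(\ell+1)\,d\log\bigl(e(rp)^{\ell+1}m/d\bigr).$$

The records determine all the lists. If $k\le m$, it follows that
$$(\ell+1)^m\le|W|\le\ell^m(erp\,m/k)^k.$$
Thus $m/k\le(\ell+1)\log(erp\,m/k)$, which gives $m\le C\ell\log(2\ell p)\,k$. This last bound is trivial when $k>m$. Substituting for $k$ yields
$$\frac md\le C\ell^2\log(2\ell p)\Bigl(\ell\log(2\ell p)+\log\frac md\Bigr).$$
Hence $m\le C\ell^3\log^2(2\ell p)\,d$, and $(\ast)$ completes the proof. ∎

### A.4 Three sampling lemmas

Let $e_i\in[0,1]$ be adapted variables with conditional means $p_i$. By convexity, the conditional means of $e^{e_i}$ and $e^{-e_i}$ are at most $e^{2p_i}$ and $e^{-p_i/2}$. Therefore
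$$\mathbb E\,e^{\sum(e_i-2p_i)}\le1,\qquad\mathbb E\,e^{\sum(p_i/2-e_i)}\le1.\tag{A.1}$$

In the next two lemmas, $m$ is even, $t\ge1$, and $S=(z_1,\dots,z_m)\sim P^m$. The learner $A$ satisfies (2.2) on sequences of length at most $m$ from a set $c$. The first lemma is the argument of [ACSZ23], applied to a random half of the examples in $c$.

**Lemma A.3.** *Let $T$ be a uniform subset of $\{i:z_i\in c\}$, and let $\tau$ be uniform on $\{m/2+1,\dots,m\}$. Put $f=A((z_i)_{i\in T,\,i<\tau})$. With probability at least $1-e^{-t}$ over $S$,*
$$\Pr\bigl(P(c\setminus f)\le32(v+t)/m\ \big|\ S\bigr)\ge\tfrac12.$$

*Proof.* Generate $T$ with fair coins $\xi_i$, and put $w_i=(z_i,\xi_i)$. For $i\in T$, let $e_i$ be the probability that $A$, run on the earlier examples of $T$, misses $z_i$. For $i\notin T$, put $e_i=0$. All sums below run over $m/2<i\le m$.

Condition on the multiset $\{w_1,\dots,w_i\}$ and on $w_{i+1},\dots,w_m$. By (2.2), the mean of $e_i$ is then at most $v/i$. Applying (A.1) in reverse time gives $\mathbb E e^{\sum e_i}\le e^{2v}$.

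Let $p_i=\mathbb E[e_i\mid w_1,\dots,w_{i-1}]$. The second inequality in (A.1) and Cauchy–Schwarz give $\mathbb Ee^{\sum p_i/4}\le e^v$. Moreover,
$$\mathbb E\Bigl[\sum p_i\Bigm|S\Bigr]=\frac m4\,\mathbb E[P(c\setminus f)\mid S].$$
By Jensen's and Markov's inequalities, $\mathbb E[P(c\setminus f)\mid S]\le16(v+t)/m$ with probability at least $1-e^{-t}$. Apply Markov's inequality once more. ∎

The learner does not know which examples lie in $c$. The next lemma bounds the cost of guessing them when an approximation $F$ of $c$ is known.

**Lemma A.4** (Refinement). *Let $F,B\subseteq\mathcal Z$ be disjoint, and let $t/m\le\beta\le\alpha$. From $S$, without knowing $c$, one can construct a random family $\mathcal R$ of outputs of $A$ with*
$$\log|\mathcal R|\le Cm\beta\log(e\alpha/\beta).$$
*Suppose that $c\subseteq F\cup B$, $P(B)\le\alpha$ and $P(F\triangle c)\le\beta$. Then with probability at least $1-4e^{-t}$, some $f\in\mathcal R$ has $P(c\setminus f)\le32(v+t)/m$.*

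*Proof.* If more than $3m\alpha$ examples lie in $B$, return any single output of $A$. Otherwise make $\lceil t\,2^{3m\beta+1}\rceil$ independent trials. A trial draws $\tau$, the randomness of $A$, and a uniform subset $T_F$ of the indices of examples in $F$. For every set $T_B$ of at most $3m\beta$ indices of examples in $B$, it adds to $\mathcal R$ the output of $A$ on the indices of $T_F\cup T_B$ below $\tau$. There are at most $(e\alpha/\beta)^{3m\beta}$ sets $T_B$, which gives the size bound.

By (A.1) and Lemma A.3, with probability at least $1-3e^{-t}$:

- at most $3m\alpha$ examples lie in $B$;
- at most $3m\beta$ examples lie in $F\triangle c$;
- the conclusion of Lemma A.3 holds.

Fix such an $S$. Pair a trial with a uniform subset $T_B$ of the indices in $B\cap c$, which is among the enumerated sets. With probability at least $2^{-3m\beta}$, all examples of $T_F$ lie in $c$. Given this, $T_F\cup T_B$ has the law of $T$ in Lemma A.3. So each trial succeeds with probability at least $2^{-3m\beta-1}$, and all trials fail with probability at most $e^{-t}$. ∎

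The last lemma is a version of the multiplicative-weights menu of [CEH+26] with a large learning rate.

**Lemma A.5** (Menu). *Let $\mathcal F$ be a finite family of rules of width at most $w$, and let $\eta\ge1$. From $m$ examples one can construct a menu $\mu$ of width at most $2we^{2\eta}$. For each fixed $f\in\mathcal F$ and $t>0$, with probability at least $1-2e^{-t}$,*
$$P(f\setminus\mu)\le\frac{8\log|\mathcal F|}{\eta m}+16e^{-\eta}L(f)+\frac{8t}m.$$

*Proof.* Give every rule weight one. At step $i$, let $\mu_i$ consist of the examples contained in at least an $e^{-2\eta}$ fraction of the weight. Its width is at most $we^{2\eta}$. If $z_i\notin\mu_i$, multiply the weights of the rules containing $z_i$ by $e^\eta$. This multiplies the total weight by at most $1+e^{-\eta}$.

Let $M$ count the steps with $z_i\in f\setminus\mu_i$, and let $N$ count those with $z_i\notin f$. Comparing the weight of $f$ with the total gives $\eta M\le\log|\mathcal F|+e^{-\eta}(M+N)$. Hence
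$$M\le2\eta^{-1}\log|\mathcal F|+2e^{-\eta}N.$$
By (A.1), with probability at least $1-2e^{-t}$, both $N\le2mL(f)+t$ and $\sum_iP(f\setminus\mu_i)\le2(M+t)$.

Let $\mu$ contain the examples that lie in at least half of the $\mu_i$. It has the stated width, and $P(f\setminus\mu)\le\frac2m\sum_iP(f\setminus\mu_i)$. Combining these bounds proves the claim. ∎

### A.5 Proof of Theorem 3.2

It suffices to obtain excess risk $C\varepsilon$ and then rescale $\varepsilon$. Put
$$J=\lceil\log_2(\Lambda/\varepsilon)\rceil,\qquad\varepsilon_j=2^{-j}\Lambda,\qquad D=\Delta+2^JV,\qquad t_j=V+j+3.$$
Then $\varepsilon/2<\varepsilon_J\le\varepsilon$, and $t_j\le4\cdot2^jV\le4D$ for $0\le j\le J$. Each level of each stage uses fresh examples and the confidence parameter $t_j$. All constructions within one level share those examples.

**Stage 1: covers.** At level $j$, apply Lemma A.4 to the width-$s$ learner, with
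$$m=2\lceil80D/\varepsilon_j\rceil,\qquad\beta=2\varepsilon_j,\qquad\alpha=2\Lambda.$$
Note that $32(\Delta+t_j)/m\le\varepsilon_j$. At level $0$, take $F=\mathcal Z$ and $B=\emptyset$, and call the result $\mathcal F_0$. At level $j\ge1$, apply the lemma for each $g\in\mathcal F_{j-1}$, with $F=\emptyset$ and $B=\mathcal Z\setminus g$. Let $\mathcal F_j$ consist of the unions of each $g$ with the rules so obtained.

The rules in $\mathcal F_j$ have width at most $(j+1)s$, and $\log|\mathcal F_j|\le CD(j+1)^2$.

By induction, with failure probability $4e^{-t_j}$ at level $j$, some $g_j\in\mathcal F_j$ has $P(c\setminus g_j)\le\varepsilon_j$, and hence $L(g_j)\le2\Lambda$. At level $0$, the target set in Lemma A.4 is $c$. At level $j\ge1$ it is $c\setminus g_{j-1}$, which has mass at most $\beta$ and is determined by earlier levels.

**Stage 2: menus.** Apply Lemma A.5 to $\mathcal F_j$, with $\eta=(j+1)^2$ and $m=\lceil D/\varepsilon_j\rceil$. This gives a menu $\mu_j$ of width at most $K_js$, where $\log(eK_j)\le C(j+1)^2$. With failure probability $2e^{-t_j}$, we have $P(g_j\setminus\mu_j)\le C\varepsilon_j$. So for a universal constant $a\ge2$,
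$$P(c\setminus\mu_j)\le(a-1)\varepsilon_j.\tag{A.2}$$

**Stage 3: the tree.** The root, at level $-1$, is $f_{-1}=\mathcal Z$. At level $j\ge0$, take $m=2\lceil C_1V(j+1)^4/\varepsilon_j\rceil$ and use the width-$\ell$ learner for $\mathcal C\cap\mu_j$. By (3.1), its leave-one-out bound $v$ satisfies
$$v+t_j\le V\bigl(C(j+1)^4+\log C_1\bigr).$$
A large universal $C_1$ therefore ensures $32(v+t_j)/m\le\varepsilon_j$.

The children of a node $f$ at level $j-1$ are given by Lemma A.4, with
$$F=f,\qquad B=\mathcal Z\setminus f,\qquad\beta=5a\varepsilon_j,\qquad\alpha=5a\Lambda.$$
The number $N_j$ of nodes at level $j$ satisfies $\log N_j\le CV(j+1)^6$.

We find a path $f_0,f_1,\dots$ with
$$P(c\setminus f_j)\le a\varepsilon_j,\tag{A.3}$$
and stop it at the first level $j_*\ge0$ at which $L(f_{j_*})\le L(c)$, or at $J$. For any node satisfying (A.3),
$$P(f_j\triangle c)=2P(c\setminus f_j)+L(c)-L(f_j)\le2a\varepsilon_j+L(c)-L(f_j).\tag{A.4}$$

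Suppose the path has reached level $j-1$ without stopping. Then $P(f_{j-1}\triangle c)\le4a\varepsilon_j$. This follows from (A.4) for $j\ge1$, and from $L(c)\le\Lambda$ for $j=0$. Together with (A.2), it gives $P(f_{j-1}\triangle(c\cap\mu_j))\le\beta$. Also $L(f_{j-1})\le(a+1)\Lambda\le\alpha$. So Lemma A.4, with target $c\cap\mu_j$, and (A.2) provide a child satisfying (A.3), with failure probability $4e^{-t_j}$.

At the end of the path, $L(f_{j_*})\le L(c)+a\varepsilon$.

**Stage 4: selection.** Let $\hat P$ be the empirical distribution of $m=\lceil D/\varepsilon\rceil$ examples. Put $\eta_j=\frac14\,2^{j/2-J}\le\frac14$ and $k_j=\log N_j+t_j$. For a node $f$ with parent $f^-$, let $\phi_f=\mathbf 1_{f^-}-\mathbf 1_f$. The risk of a node is the sum of $P\phi_f$ along its path from the root.

Give a node $f$ at level $j$ the cost $\hat P(\phi_f+\eta_j\phi_f^2)$. Output the non-root node $\hat f$ whose path has the least total cost.

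We use $e^{-x-x^2}\le1-x$ for $x\le\frac12$, and $e^x\le1+x+x^2$ for $x\le1$. Exponential Markov bounds and a union bound show that, with failure probability $2e^{-t_j}$, every node $f$ at level $j$ satisfies
$$P\phi_f-\frac{k_j}{\eta_jm}\le\hat P(\phi_f+\eta_j\phi_f^2)\le P(\phi_f+4\eta_j\phi_f^2)+\frac{k_j}{\eta_jm}.$$
Both of the following sums are $O(\varepsilon)$:
$$\sum_j\frac{k_j}{\eta_jm}\le\frac{C2^JV}{m}\sum_j(j+1)^62^{-j/2},\qquad\sum_j\eta_j\varepsilon_j=\frac{\varepsilon_J}4\sum_j2^{-j/2}.$$

Along the path of Stage 3, (A.4) gives $P\phi_{f_j}^2=P(f_j\triangle f_{j-1})\le6a\varepsilon_j$ for $j<j_*$. At $j_*$, the same bound holds with $L(c)-L(f_{j_*})$ added. Comparing $\hat f$ with this path,
$$L(\hat f)\le L(f_{j_*})+4\eta_{j_*}\bigl(L(c)-L(f_{j_*})\bigr)+C\varepsilon\le L(c)+C\varepsilon.$$
The last step uses $4\eta_{j_*}\le1$.

**Totals.** The failure probabilities sum to at most $12\sum_je^{-t_j}\le e^{-V}$. Since $V(J+1)^4\le CD$, each stage uses $O(D/\varepsilon)$ examples. Finally, $D/\varepsilon\le\Delta/\varepsilon+2V\Lambda/\varepsilon^2$. ∎

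### A.6 Proof of Corollary 3.5

The Bernoulli divergence satisfies $\operatorname{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$. By Chernoff's bound, the empirical risk of a fixed rule on $m$ examples therefore obeys $|\hat L^{1/2}-L^{1/2}|\le\sqrt{t/m}$ with probability at least $1-2e^{-t}$.

To *validate* rules $f_1,f_2,\dots$, minimize $\hat L(f_i)^{1/2}+\sqrt{2\log(2i)/m}$. Take a union bound with $t=u+2\log(2i)$. With probability at least $1-e^{-u}$, the chosen rule satisfies, for all $i$,
$$L(\hat f)^{1/2}\le L(f_i)^{1/2}+2\sqrt{2\log(2i)/m}+2\sqrt{u/m}.\tag{A.5}$$

Assume $n\ge5$, and split the sample into five blocks of size $m=\lfloor n/5\rfloor$. Fix $u\ge2$ and put $\Gamma=(rd^\ell_{\rm DS}+V+u)/n$. Theorem 3.1 gives a learner $A_{\lambda,u}$ on one block. If $L_r^\star\le\lambda$, its excess risk is at most $C(\sqrt{\lambda(V+u)/n}+\Gamma)$ with probability at least $1-e^{-u}$.

1. On block 1, run $A_{\lambda,u}$ for $\lambda=\min\{1,2^k/n\}$, $1\le k\le\lceil\log_2n\rceil$.
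2. Validate these outputs on block 2, obtaining $g_u$. Apply (A.5) at the least $k$ with $2^k/n\ge L_r^\star$. Since $\log(2k)\le2^k$, we get $L(g_u)\le C(L_r^\star+\Gamma)$.
3. On block 3, compute $\hat\lambda=\min\{1,(\hat L(g_u)^{1/2}+\sqrt{u/m})^2\}$. Then $L(g_u)\le\hat\lambda\le C(L_r^\star+\Gamma)$.
4. Run $A_{\hat\lambda,u}$ on block 4, obtaining $g_u'$.

If $\hat\lambda<L_r^\star$, then $g_u$ has negative excess risk. Otherwise $g'_u$ has excess risk at most $C(\sqrt{L_r^\star(V+u)/n}+\Gamma)$. These conclusions fail with probability at most $5e^{-u}$.

Do this for each $u=2^i$ with $1\le i\le\lceil\log_2n\rceil$, and validate $g_2,g_2',g_4,g_4',\dots$ on block 5. For the analysis, take the least $u=2^i\ge\log(6/\delta)$. If it is outside the range, the claim is trivial. Otherwise the good candidate has index at most $2i$, and squaring (A.5) proves the claim. ∎

## B Proofs for the lower bounds

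### B.1 Proof of Lemma 4.4

Let $p\le b/r$. Give each fixed example mass $p/(bM)$ and the test examples total mass $p$. Add the remaining mass $1-pr/b$ to $z_0$. Let $P_0$ spread the test mass uniformly. We use two families $(P_\sigma)$.

- **Clean family.** Take $p=4\varepsilon$, and spread the test mass uniformly over the $bM$ test examples of $c_\sigma$. Then $L_r^\star=0$.
- **Noisy family.** Take $p=\min\{\lambda,b/r\}$, assuming $p\ge16\varepsilon$, and put $\gamma=8\varepsilon/p\le\frac12$. A test example $z$ gets mass $p(1+\gamma\sigma(z))/(qM)$. Then $L_r^\star\le L(c_\sigma)\le\lambda$.

It suffices to prove $n\ge c_0p(bM+\log(1/\delta))/\varepsilon^2$ for each family, whenever a learner succeeds with $n$ examples.

Every fixed example is at least as heavy as every test example. By exchanging labels, we may assume that the output $f$ contains all fixed examples. It then has at most $b$ test labels at each point. Let $\langle f,\sigma\rangle$ be the sum of the signs of its test examples.

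In both families, success implies
$$\langle f,\sigma\rangle\ge bM/2.\tag{B.1}$$
In the clean family, $f$ must contain three quarters of the test examples of $c_\sigma$. In the noisy family, $L(f)-L(c_\sigma)\ge\frac{p\gamma}{qM}(bM-\langle f,\sigma\rangle)$, which exceeds $\varepsilon$ if (B.1) fails.

*Dimension term.* Let $\sigma$ be uniform. If the sample comes from $P_0$, then $f$ is independent of $\sigma$, and Hoeffding's inequality gives (B.1) probability at most $e^{-bM/8}$. Under $P_\sigma$, its probability is at least $7/8$. By data processing,
$$n\max_\sigma\operatorname{KL}(P_\sigma\|P_0)\ge bM/16-\log2.$$
The divergence is at most $p\log4$ in the clean family and $p\gamma^2$ in the noisy family. Both are at most $C\varepsilon^2/p$.

*Confidence term.* No output satisfies (B.1) for both $\sigma$ and $-\sigma$. In the clean family, the sample contains no test example with probability $(1-p)^n$, so $2\delta\ge(1-p)^n\ge e^{-2pn}$. In the noisy family, $\operatorname{KL}(P_\sigma\|P_{-\sigma})\le4p\gamma^2$, and the Bretagnolle–Huber inequality gives $4\delta\ge e^{-4np\gamma^2}$. In both cases $Cn\varepsilon^2/p\ge\log(1/\delta)$.

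Adding the two bounds absorbs the term $\log2$. ∎

### B.2 Proof of Theorem 4.1

**(a)** Let $U$ be a set of $M\ge2$ points shattered in the sense of Definition 2.1 or 2.2. Then $U$ carries an $\ell$-pseudo-cube $W$ of labelings covered by $\mathcal C_r$. For Definition 2.2, take $W=\prod_{x\in U}\bigcup_jA_j(x)$: in any such labeling, one hypothesis realizes all the labels taken from $A_j$.

We use the standard unseen-point argument, as in [HMZ24]. Put $\theta=1/(2\ell+2)$ and $p=2\varepsilon/\theta$. Label $U$ by a uniform $y\in W$. Give one point mass $1-p$, and each other point mass $p/(M-1)$.

Suppose $n\le(M-1)/(2p)$. Each light point is unseen with probability at least $1/2$, and is then missed with probability at least $1/(\ell+1)$. The fraction of light points missed has mean at least $\theta$. So it exceeds $\theta/2$ with probability at least $\theta/2>\delta$, and the risk then exceeds $\varepsilon$. Hence a successful learner needs $n\ge c_0(M-1)/(\ell\varepsilon)$.

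For the confidence term, take a point $x$ at which $\mathcal H$ has distinct values $y_0,\dots,y_\ell$. For $i\in[\ell]$, let $P_i$ give mass $2\varepsilon$ to $(x,y_i)$ and the rest to $(x,y_0)$. These distributions are realizable because $r\ge2$. Every list fails for at least one $i$. With probability $(1-2\varepsilon)^n$, only $(x,y_0)$ is observed. Therefore $\delta\ge(1-2\varepsilon)^n/\ell$, which gives $n\ge\log(1/\delta)/(8\varepsilon)$.

Combining the bounds proves (a).

**(b)** The DS term follows from (a). Take an $(r,r)$-shattered set $U$, with disjoint sides of total size $r+1$. The vector $(|A_j(x)|)_{j\le r}$ takes at most $\binom{2r}{r-1}\le4^r$ values. So it is constant on a set of $M\ge4^{-r}|U|$ points.

On this set, one box has at least two labels at every point. Take two of them as the test pair. Each of the remaining $r-1$ positions among the sides is realized, on the whole set, by one hypothesis. Take these values as the fixed labels, and let $z_0$ be a fixed example. One further hypothesis realizes any sign pattern on the test pairs. Lemma 4.4 with $b=1$ and $q=2$ now proves (b), since $\min\{\lambda,1/r\}\ge\lambda/r$.

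Finally, suppose that $r+1$ hypotheses are pairwise distinct everywhere. Take a Natarajan-shattered set of size $d_{\rm N}$, and choose $r-1$ of these hypotheses at random. At each point, they avoid both witness labels with probability at least $\binom{r+1}2^{-1}\ge r^{-2}$. By (2.1), Lemma 4.4 then applies with $M\ge d_{\rm N}/r^2\ge d_{\rm N}^{r,r}/r^3$. ∎

## C Proofs for the extension

### C.1 Proof of Lemma 5.2

Fix a sequence of at most $m$ points, and let $G$ be the trace of $\mathcal H$ on it. Use $\operatorname{str}$ from Section A.3 with $\ell=1$ and a single color. Shattered configurations have at most $d_{\rm N}$ coordinates, so
$$\log\operatorname{str}(G)\le d_{\rm N}\log\bigl(ep^2(1+m/d_{\rm N})\bigr).$$

We predict the labels in order. The state is a multiset of tuples $(G_1,\dots,G_r)$ of subsets of $G$, initially the single tuple $(G,\dots,G)$. Its potential is $\Psi=\sum\prod_j\operatorname{str}(G_j)$, summed over the multiset.

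At coordinate $i$, define a tentative state for each $y\in\mu(x_i)$. It replaces every tuple by the $r$ tuples obtained by restricting one $G_j$ to $(G_j)_{i\to y}$. Call its potential $\Psi_y$. Lemma A.2 gives $\sum_y\Psi_y\le r\Psi$.

Output a random list that contains each $y$ with probability $\min\{1,\Psi_y/\Psi\}$. These probabilities sum to at most $r$, so they can be realized by lists of size at most $r$. When $y$ is revealed, move to its tentative state if $\Psi_y<\Psi$. Otherwise keep the current state.

The probability of a miss is $(1-\Psi_y/\Psi)_+$, which is at most the decrease of $\log\Psi$. Suppose the sequence lies in $\mu$ and is covered by $(h^1,\dots,h^r)$. Then some tuple of the state always has the trace of $h^j$ in $G_j$ for every $j$, so $\Psi\ge1$. The expected number of misses is therefore at most $r\log\operatorname{str}(G)$.

For the leave-one-out learner, order the training points and the test point uniformly at random. Run the procedure until it reaches the test point. The sum in (2.2) equals the expected number of misses in a random order. ∎

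### C.2 Proof of Theorem 5.1

**Upper bound.** Put $\Lambda=\lambda+\varepsilon$, $s=25r^3$ and $V=C_2rd_{\rm N}\log(4r/\Lambda)$. Lemma 3.3 gives $\operatorname{loo}_s(\mathcal C_r)\le27rd^r_{\rm DS}\le27rd_{\rm DS}$. For menus of width at most $Ks$, the bound of Lemma 5.2 is at most
$$rd_{\rm N}\left(2\log K+\log\Bigl(e+\frac{m\Lambda}V\Bigr)+\log\frac{es^2V}{d_{\rm N}\Lambda}\right).$$
The last logarithm is at most $C\log(4r/\Lambda)+\log C_2$. So (3.1) holds for a large universal $C_2$. Enlarge $V$ by $\log(1/\delta)$, and apply Theorem 3.2 as in Section 3.3.

**Lower bound: the Natarajan and confidence terms.** Put $q=4r$ and $m=\max\{1,\lfloor\frac1{10}\log_2q\rfloor\}$. We claim that some code $G\subseteq[q]^m$ has two properties:

1. every product of $m$ subsets of $[q]$, each of size at least $r$, contains a codeword;
2. distinct codewords agree in at most two coordinates.

For $m\le2$, take all words. Otherwise draw $qm4^m$ independent uniform words. The first property fails with probability at most $2^{qm}e^{-qm}$. The second fails with probability at most
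$$(qm4^m)^2m^3q^{-3}=m^516^m/q\le2^{-m}.$$
These probabilities sum to less than one, which proves the claim.

Neighbors in a pseudo-cube on $t$ coordinates agree in $t-1$ of them, so $G$ has DS dimension at most $3$. Let $\mathcal H$ choose a codeword independently on each of $\lfloor d_{\rm N}/3\rfloor$ disjoint blocks of $m$ points. Add one point on which all hypotheses agree, and let $z_0$ be the example there. Projections of pseudo-cubes are pseudo-cubes, so both dimensions of $\mathcal H$ are at most $d_{\rm N}$.

Match the $q$ labels in pairs. A sign pattern leaves $2r$ positive labels at each point. Apply the first property $r$ times in each block, deleting the labels already used. This produces $r$ hypotheses whose labels are positive and pairwise distinct at every block point. So Lemma 4.4 applies with $b=r$ and $M=m\lfloor d_{\rm N}/3\rfloor$, and $bM\ge c_0rd_{\rm N}\log(2r)$.

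**Lower bound: the DS term.** For every $D$, there is a $1$-pseudo-cube $W$ on $D$ points with Natarajan dimension one ([BCD+22]; see [LHJG26, Lemma 4.2]). Take $D=d_{\rm DS}$. Let $\mathcal H$ be the union of $r$ copies of $W$ on disjoint alphabets, with one further point on which all hypotheses agree.

Its DS dimension is at most $D$. The four vectors of a Natarajan square are connected through shared labels, so they would lie in one copy. Hence its Natarajan dimension is one.

Draw $v^j$ uniformly and independently from copy $j$, for $j\in[r]$. Give each example $(x,v^j_x)$ mass $4\varepsilon/(rD)$, and put the rest on the common example. This distribution is realizable by a tuple.

Suppose $n\le rD/(16\varepsilon)$. Each pair $(x,j)$ is unseen with probability at least $3/4$. Given the sample, each possible value of an unseen $v_x^j$ has probability at most $1/2$. If $k$ copies were seen at $x$, a list of size $r$ therefore covers at most $k+(r-k)/2$ of the $r$ examples at $x$, in expectation.

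Thus the fraction of the $rD$ examples that is missed has mean at least $3/8$. It exceeds $1/4$ with probability at least $1/8>\delta$, and the risk then exceeds $\varepsilon$. So $n>rd_{\rm DS}/(16\varepsilon)$ is necessary.

The supremum defining $n_r^\star$ is at least the average of the two lower bounds. ∎
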